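# On the Number of Outputs Needed for Ordinal Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The absolute error on $k$ ordered labels has a Fisher consistent convex surrogate with a single real output. We show that none of this saving in dimension survives when the surrogate must be minimized efficiently with a kernel or a fixed set of features. Consider any convex surrogate, with any prediction function, that satisfies a mild growth condition and a power-type excess risk bound. If it has at most $k-2$ outputs, every kernel method needs $\exp(\varepsilon^{-c})$ observations to reach excess surrogate risk $\varepsilon$. This holds even for uniformly distributed inputs and class probabilities that are quadratic polynomials. With $k-1$ outputs, $O(\varepsilon^{-2})$ observations suffice. The lower bound extends to general finite losses, where $k-1$ becomes the length of the longest chain of ties between optimal predictions.

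We also find the exact number of outputs with which a kernel can retain a polynomial margin on data separable with margin $\gamma$. It is $k-1$ for threshold rules and $\lceil\log_2k\rceil$ for arbitrary convex decision regions. With fewer outputs, but at least two, the best margin is $\exp(-\Theta(\log^2(1/\gamma)))$.

## 1. Introduction

Tumor grades, credit ratings and answers to questionnaires are labels taken from a finite ordered set. Predicting them is the task of ordinal regression. Most methods for this task use the order to reduce the number of functions to be learned. A multiclass method fits about one function per label, whereas an ordinal method typically fits one score and cuts its range into intervals (McCullagh, 1980; Chu and Keerthi, 2005; Rennie and Srebro, 2005).

The theory of Fisher consistency supports this practice. A consistent convex surrogate of the 0-1 loss needs $k-1$ outputs, but one output is enough for the absolute error (Ramaswamy and Agarwal, 2016). Pedregosa, Bach and Gramfort (2017) proved consistency both for least absolute deviation, which has one output, and for the all threshold surrogates, which have $k-1$. By this criterion the additional $k-2$ outputs serve no purpose.

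These results optimize over all measurable functions. Pedregosa et al. pointed out that practical models are more constrained, and asked for a theory that covers restricted classes such as smooth or polynomial functions. We study how many outputs are needed when the scores come from a kernel or a linear space of features, with the surrogate, the prediction function and the features all left to the designer. The answer is $k-1$, and removing even one output has an exponential cost.

**Notation.** The labels are $\mathcal Y=\{1,\dots,k\}$. The set of probability vectors on $\mathcal Y$ is $\Delta^k$, and $\delta_y$ is the point mass at $y$. We write $|\cdot|$ for the Euclidean norm and $e_j$ for the coordinate vectors. For $1\le i<k$, we set $s_i(y)=1$ if $y\le i$ and $s_i(y)=-1$ otherwise. If $V$ is a space of real functions, $V^m$ denotes the maps into $\mathbb R^m$ with all coordinates in $V$. The number of labels is fixed in all asymptotic statements.

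### 1.1 Problem setting

Let $(X,Y)$ take values in $\mathcal X\times\mathcal Y$. A *loss* is a function $\ell:\mathcal Y\times\mathcal R\to\mathbb R$, where $\mathcal R$ is a finite set of predictions. Our main example is the absolute error, with $\mathcal R=\mathcal Y$ and $\ell(y,r)=|y-r|$.

A *surrogate with $m$ outputs* consists of a function $\psi:\mathcal Y\times\mathbb R^m\to[0,\infty)$ and a prediction function $\mathrm{pred}:\mathbb R^m\to\mathcal R$. A decision function $g:\mathcal X\to\mathbb R^m$ has risk and surrogate risk
$$
\mathcal L(g)=\mathbb E\,\ell(Y,\mathrm{pred}(g(X))),\qquad \mathcal A(g)=\mathbb E\,\psi(Y,g(X)).
$$
Their infima over measurable functions are $\mathcal L^*$ and $\mathcal A^*$.

A learning guarantee for a surrogate usually has two parts. One shows that $\mathcal A(g)-\mathcal A^*$ can be made small from few observations. An *excess risk bound* then converts this into a bound on $\mathcal L(g)-\mathcal L^*$. We ask when both parts can be polynomial.

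### 1.2 Conditional risk and ties

For $p\in\Delta^k$, the conditional risks are
$$
L(r,p)=\sum_yp_y\ell(y,r),\qquad A(z,p)=\sum_yp_y\psi(y,z).
$$
Their infima over $r$ and $z$ are $L^*(p)$ and $A^*(p)$. We write $\Delta L=L-L^*$ and $\Delta A=A-A^*$. The excess surrogate risk $\mathcal A(g)-\mathcal A^*$ is the expectation of $\Delta A(g(X),p)$, with $p$ the law of $Y$ given $X$.

**Definition 1 (Regular surrogate).** A surrogate is *regular* if there are constants $C_\psi$ and $\kappa\ge1$ such that:

- **(R1)** $\psi(y,\cdot)$ is convex for every $y$;
- **(R2)** $\psi(y,z')\le C_\psi(1+\psi(y,z))$ whenever $|z'-z|\le1$;
- **(R3)** $\Delta L(\mathrm{pred}(z),p)^\kappa\le C_\psi\,\Delta A(z,p)$ for all $z$ and $p$.

Condition (R2) allows Lipschitz, quadratic and exponential losses. Condition (R3) is a power-type excess risk bound: by Jensen's inequality it gives
$$
(\mathcal L(g)-\mathcal L^*)^\kappa\le C_\psi(\mathcal A(g)-\mathcal A^*).
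$$
We do not assume that $\psi$ is differentiable, or that its conditional minimizers exist or are unique. The prediction regions may have any shape.

Let $\mathrm{Opt}(p)=\{r:\Delta L(r,p)=0\}$. Throughout, we assume that the loss has no redundant prediction: each $r$ is the only element of $\mathrm{Opt}(p)$ for some $p$.

**Definition 2 (Tie depth).** The *tie depth* of $\ell$ is the largest $h$ for which there are $p_0,\dots,p_h\in\Delta^k$ with
$$
\mathrm{Opt}(p_0)\supsetneq\mathrm{Opt}(p_1)\supsetneq\dots\supsetneq\mathrm{Opt}(p_h).\tag{1}
$$

For the absolute error, $\mathrm{Opt}(p)$ is the set of medians. The medians of $p_j=(\delta_{j+1}+\delta_k)/2$ are $j+1,\dots,k$. The tie depth is therefore $k-1$.

### 1.3 Summary of main results

The following table gives the smallest number of outputs that meets each requirement in ordinal regression.

| Requirement | Outputs | Reference |
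|---|---|---|
| Fisher consistency for the absolute error | $1$ | Ramaswamy and Agarwal (2016); Pedregosa et al. (2017) |
| A regular surrogate that a kernel method minimizes from polynomially many observations | $k-1$ | Theorem 3, Corollary 4 |
| Polynomial margin on separable data, threshold rule | $k-1$ | Theorem 10 |
| Polynomial margin on separable data, any convex regions | $\lceil\log_2k\rceil$ | Theorem 10 |

- Section 3.1 states the **main result**. On an explicit family of problems in dimension $O(d)$, the squared all threshold surrogate attains its optimum with $O(d^2)$ features. Every regular surrogate with fewer outputs needs $2^{\Omega(d)}$ features or observations to come within an inverse polynomial of its optimum.
- Section 3.2 proves this lower bound for **general finite losses**, in terms of the tie depth.
- Section 4 treats **separable data**. There the thresholds, and the way the scores are combined, may be learned, and no consistency assumption is made.

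### 1.4 Related work

Ramaswamy and Agarwal (2016) introduced the convex calibration dimension, the least number of outputs of a consistent convex surrogate. Finocchiaro, Frongillo and Waggoner (2021) gave a general method for bounding it from below. Such bounds cannot exceed one for the absolute error.

Khurana, Thilagar, Kimpara and Frongillo (2025) constructed a differentiable consistent surrogate with one output for ordinal regression. They also showed that, for a differentiable strongly convex surrogate, calibration forces distributions with the same minimizer to have the same optimal predictions. Step 3 in the proof of Theorem 5 is a quantitative form of their argument, applied to approximate minimizers. Yamasaki and Tanaka (2024) studied how the approximation error of one-score threshold methods depends on the surrogate and the distribution.

Osokin, Bach and Lacoste-Julien (2017) argued that consistency should be judged together with the sample complexity it yields. Their guarantees, and those of Ciliberto, Rosasco and Rudi (2016) and Nowak-Vila, Bach and Rudi (2019), give rates when an optimal score lies in a reproducing kernel Hilbert space. We show that having too few outputs can make the optimal scores impossible to approximate efficiently, whatever the kernel.

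The closest lower bounds are those of Daniely, Linial and Shalev-Shwartz (2014) for agnostic learning of halfspaces with one score. From them we take the strategy of averaging an arbitrary feature space into a polynomial of low degree. The passage from dimension to sample size follows Kamath, Montasser and Srebro (2020) and Hsu (2021). The new step in Section 3 is that each tie forces an additional independent direction in the derivative of the averaged score.

The two-score construction of Section 4 adapts the rational approximation of Newman (1964), as used by Beigel, Reingold and Spielman (1995) and Klivans and Servedio (2008). Related lower bounds for the intersection of two halfspaces are due to Sherstov (2013) and Bun, Mande and Thaler (2019). These concern the sign of one function, whereas we need to control every function in a linear space.

## 2. Ordinal regression models

**Surrogates.** Least absolute deviation (LAD) has one output, with $\psi(y,z)=|y-z|$, and predicts the nearest label. On $[1,k]$, the function $A(\cdot,p)$ interpolates $L(\cdot,p)$ linearly, and it increases away from this interval. Hence $\Delta L(\mathrm{pred}(z),p)\le2\Delta A(z,p)$, and LAD is regular. More generally, every consistent nonnegative polyhedral surrogate is regular with $\kappa=1$ (Frongillo and Waggoner, 2021).

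The all threshold (AT) surrogate has $k-1$ outputs:
$$
\psi_{\rm AT}(y,z)=\sum_{i=1}^{k-1}\varphi(s_i(y)z_i),\qquad \mathrm{pred}(z)=1+\#\{i:z_i<0\}.
$$
For the hinge, logistic, exponential and squared choices of $\varphi$, Pedregosa et al. (2017, Section 3.1) proved bounds of the form (R3) for non-decreasing vectors $z$. For these choices $\varphi(u)-\varphi(-u)$ is non-increasing, so sorting $z$ does not increase the surrogate. Sorting does not change the prediction either. All four surrogates are therefore regular on $\mathbb R^{k-1}$.

**A quadratic family of distributions.** Let $\ell$ have tie depth $h\ge1$, and put $b=2h$. Fix a chain (1). For $1\le j\le h$, choose
$$
r_j\in\mathrm{Opt}(p_{j-1})\setminus\mathrm{Opt}(p_j)
$$
and a vector $p_{h+j}\in\Delta^k$ with $\mathrm{Opt}(p_{h+j})=\{r_j\}$. Being the unique optimum is an open condition, so we take all entries of $p_{h+j}$ positive. For the absolute error we can take $r_j=j$, and let $p_{h+j}$ be the mixture of $\delta_j$ and the uniform distribution with weights $2/3$ and $1/3$.

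Let $\mathcal X_d$ be the product of $b$ unit spheres of $\mathbb R^d$, with uniform probability measure $\nu$. For $w,x\in\mathcal X_d$, set
$$
t(w,x)=(\langle w_j,x_j\rangle)_{j=1}^b,\qquad
\eta(t)=p_0+\frac1b\sum_{j=1}^bt_j^2\,(p_j-p_0).\tag{2}
$$
The vector $\eta(t)$ is a convex combination of $p_0,\dots,p_b$. Under the distribution $P_w$, the input $X$ has law $\nu$ and $Y$ has conditional law $\eta(t(w,X))$.

We write $\mathcal A_w$ for the surrogate risk under $P_w$. The law $\mu$ of $t(w,X)$ does not depend on $w$, and so neither does $\mathcal A^*$.

## 3. Lower bounds for consistent surrogates

### 3.1 Absolute error surrogates

**Theorem 3.** *Let $\ell$ be the absolute error with $k\ge3$.*

*(a) Consider the squared AT surrogate, which has $k-1$ outputs. There is a space $V$ of dimension at most $1+bd^2$ such that $\min_{g\in V^{k-1}}\mathcal A_w(g)=\mathcal A^*$ for every $w$. A kernel method reaches expected excess surrogate risk $\varepsilon$ from $O(\varepsilon^{-2})$ observations, uniformly in $d$ and $w$.*

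*(b) Consider any regular surrogate with $m\le k-2$ outputs. There is $C_0=C_0(k,\kappa)$ such that the following holds for all sufficiently large $d$. If $V$ is any linear space of Borel functions on $\mathcal X_d$ with $\dim V\le2^{d/11}$, then for a set of $w$ of measure more than $1/2$,*
$$
\mathcal A_w(g)-\mathcal A^*>d^{-C_0}\qquad\text{for all }g\in V^m.
$$

**Proof.** For (a), the surrogate is $\sum_i(z_i-s_i(y))^2$. Its optimal decision function is
$$
g_i^*(x)=\sum_ys_i(y)\,\eta_y(t(w,x)).
$$
By (2), $g^*_i$ is a linear function of the features $(1,x_1x_1^\top,\dots,x_bx_b^\top)$, with squared norm at most $1+4/b\le4$. These features correspond to the kernel $1+\sum_j\langle x_j,x_j'\rangle^2$.

On the product of $k-1$ balls of radius two, the loss is convex and Lipschitz with a constant that depends only on $k$. Averaged projected stochastic gradient descent on $n$ observations then has expected excess surrogate risk $O(n^{-1/2})$ (Shalev-Shwartz and Ben-David, 2014, Chapter 14).

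Part (b) is the case $h=k-1$ of Theorem 5, which is proved in Section 3.2. ∎

By a *kernel method* we mean any procedure that, given $n$ observations, returns a decision function with coordinates in
$$
\mathrm{span}\{1,K(X_1,\cdot),\dots,K(X_n,\cdot)\}.
$$
The Borel function $K$ may depend on $d$ and $n$. The coefficients may be chosen in any way, so all choices of regularization and stopping rule are included.

**Corollary 4.** *Fix a regular surrogate of the absolute error with at most $k-2$ outputs. There is $c>0$ such that, for all small $\varepsilon$, the following holds in a suitable dimension $d$. For every kernel method that uses $n\le\exp(\varepsilon^{-c})$ observations, there is a distribution $P_w$ on which its excess surrogate risk exceeds $\varepsilon$ with probability at least $1/2$.*

**Proof.** Take $d=\lfloor\varepsilon^{-1/C_0}\rfloor$ and $c=1/(2C_0)$. Then $d^{-C_0}\ge\varepsilon$, and $n+1\le2^{d/11}$ for small $\varepsilon$. Theorem 3(b) applies to the span above for every value of the inputs. Their law does not depend on $w$. By Fubini's theorem there is a $w$ for which, with probability at least $1/2$, every decision function with coordinates in the span has excess surrogate risk above $\varepsilon$. ∎

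### 3.2 Extension to other loss functions

The lower bound uses the absolute error only through the chain (1).

**Theorem 5.** *Let $\ell$ have tie depth $h$, and consider a regular surrogate with $m<h$ outputs. There is $C_0=C_0(h,\kappa)$ such that, for all sufficiently large $d$ and every linear space $V$ of Borel functions on $\mathcal X_d$ with $\dim V\le2^{d/11}$, the set*
$$
W=\{w:\ \mathcal A_w(g)-\mathcal A^*\le d^{-C_0}\text{ for some }g\in V^m\}
$$
*has measure less than $1/2$.*

The idea is as follows. If one feature space served many values of $w$, averaging over $w$ would give a nearly optimal score that is a smooth function of $t$. As we move along the chain (1), each broken tie forces this score away from all the values it took while the tie held. A smooth map can do so only by using a new direction, and there are $h$ ties to break.

We need three lemmas. In this section $c$ and $C$ denote positive constants that depend only on the loss, the vectors $p_j$ and the surrogate. Their values may change from line to line.

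**Lemma 6.** *It suffices to prove Theorem 5 for regular surrogates that also satisfy*
$$
|z|\le C\,\frac{1+A(z,\eta(t))}{t_b^2}\qquad\text{for all }z\in\mathbb R^m\text{ and }t\in[-1,1]^b\text{ with }t_b\ne0.\tag{3}
$$

**Proof.** Suppose that $\Psi=\sum_y\psi(y,\cdot)$ has an unbounded sublevel set. This closed convex set contains a ray, with direction $v$ say. Each $\psi(y,\cdot)$ is bounded on the ray. It is therefore non-increasing in direction $v$ along every parallel line (Rockafellar, 1970, Theorem 8.6).

For $z\in v^\perp$, define
$$
\tilde\psi(y,z)=\lim_{s\to\infty}\psi(y,z+sv).
$$
As the prediction at $z$, take any value that $\mathrm{pred}(z+sv)$ assumes for arbitrarily large $s$. If $\pi$ is the orthogonal projection onto $v^\perp$, then $\tilde\psi(y,\pi z)\le\psi(y,z)$ for every $z\in\mathbb R^m$. Together with the definition of $\tilde\psi$ as a limit, this shows that $A^*$ is unchanged. Conditions (R1)–(R3) pass to the limit with the same constants.

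The new surrogate has $m-1$ outputs. For $g\in V^m$, the map $\pi g$ belongs to $V^{m-1}$ and has no larger excess surrogate risk. So the theorem for $\tilde\psi$ implies the theorem for $\psi$.

After finitely many such steps, $\Psi$ has bounded sublevel sets. Convexity then gives $|z|\le C(1+\Psi(z))$. All entries of $p_b$ are positive, so $\eta_y(t)\ge ct_b^2$ for every $y$. This proves (3). ∎

Under $\mu$, the variables $\sqrt d\,t_j$ are independent, with density proportional to $(1-u^2/d)_+^{(d-3)/2}$. This density is largest at zero and converges locally uniformly to the standard normal density. Hence, for large $d$,
$$
\text{the density of }\sqrt d\,t_j\text{ is at most }1\text{ everywhere, and at least }1/5\text{ on }[0,1].\tag{4}
$$

**Lemma 7.** *Assume (3), fix any $C_0>0$, and put $\varepsilon=d^{-C_0}$. Suppose that $d$ is sufficiently large, $\dim V\le2^{d/11}$ and $\nu(W)\ge1/2$. Then there are a bounded measurable map $F:[-1,1]^b\to\mathbb R^m$ and a polynomial map $P$, of degree at most $d$ in each variable, such that*
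$$
\int\Delta A(F(t),\eta(t))\,d\mu(t)\le C\varepsilon,\qquad \|F-P\|_{L^2(\mu)}\le\varepsilon.
$$

**Proof.** Let $\phi=(\phi_1,\dots,\phi_N)$ span $V$, with $1\le N\le2^{d/11}$. Consider the pairs consisting of $w$ and a coefficient matrix with excess surrogate risk at most $\varepsilon$ under $P_w$. By Fatou's lemma they form a closed set, and its section at each $w$ is convex. Thus $W$ is Borel, and the coefficients of least norm give a Borel choice of a decision function $g_w$ for $w\in W$.

*Step 1: making the scores bounded.* For $w\in W$, the mean of $A(g_w(X),\eta(t(w,X)))$ is at most $C$. For any $T\ge1$, this variable exceeds $T$ with probability at most $C/T$. By (4), the event $\sqrt d\,|t_b|<1/T$ has probability at most $2/T$. So (3) gives a constant $C'\ge1$ with
$$
\nu\{x:|g_w(x)|>C'dT^3\}\le C'/T.\tag{5}
$$

Let $M=\lceil N/\varepsilon\rceil$ and $T=16C'M$. Draw $x^1,\dots,x^M$ independently from $\nu$, and define
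$$
E=\Big\{x:\ \phi(x)=\sum_{i=1}^M\lambda_i\phi(x^i)\text{ for some }\lambda\in[-1,1]^M\Big\},
$$
$$
W'=\{w\in W:\ |g_w(x^i)|\le C'dT^3\text{ for all }i\}.
$$

Among any $M+1$ vectors of $\mathbb R^N$, choose a basis of their span with maximal volume. By Cramer's rule, every other vector is a combination of this basis with coefficients in $[-1,1]$. (This is the barycentric spanner of Awerbuch and Kleinberg, 2008.) By exchangeability of $M+1$ independent points,
$$
\mathbb E\,\nu(E^c)\le N/(M+1)\le\varepsilon.
$$
By (5) and a union bound, $\mathbb E\,\nu(W\setminus W')\le1/16$. We can therefore fix the points so that
$$
\nu(E^c)\le4\varepsilon,\qquad\nu(W')\ge1/4.
$$

For $w\in W'$, let $\tilde g_w=\mathbf 1_Eg_w$. By the definitions of $E$ and $W'$,
$$
|\tilde g_w|\le B_0:=MC'dT^3\le Cd\,(N/\varepsilon)^4.
$$
Since $\Delta A(0,p)\le\max_y\psi(y,0)$, the excess surrogate risk of $\tilde g_w$ is at most $C\varepsilon$.

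*Step 2: averaging.* Draw $w$ from $\nu$ conditioned on $W'$, and draw $x$ from $\nu$ independently. Then $t(w,x)$ has law $\mu$. Put
$$
F(t)=\mathbb E[\tilde g_w(x)\mid t(w,x)=t].
$$
The first inequality of the lemma follows from Jensen's inequality, because $\Delta A$ is convex in its first argument.

*Step 3: removing high degrees.* Let $P$ be the orthogonal projection of $F$ onto the polynomials of degree at most $d$ in each variable. Let $f\in L^2(\mu)$ be a real function of norm one that is orthogonal to these polynomials. The integral operator $\mathcal T$ on $L^2(\nu)$ with kernel $f(t(w,x))$ has Hilbert–Schmidt norm one.

Write $H_j$ for the spherical harmonics of degree $j$. By the Funk–Hecke formula (Atkinson and Han, 2012, Chapter 2), $\mathcal T$ acts on $H_{j_1}\otimes\dots\otimes H_{j_b}$ as a scalar. This scalar is the inner product of $f$ with a product of univariate polynomials of degrees $j_1,\dots,j_b$. It therefore vanishes unless some $j_i>d$. For $j>d$,
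$$
\dim H_j\ge\binom{j+d-2}{d-2}\ge2^{d-2}.
$$
So every nonzero eigenvalue has multiplicity at least $2^{d-2}$, and $\|\mathcal T\|_{\rm op}\le2^{1-d/2}$.

The space $\mathbf 1_EV$ consists of bounded functions. Take an orthonormal basis $(\xi_i)$ of it in $L^2(\nu)$, which has at most $N$ elements. The $l$-th coordinate of $\tilde g_w$ equals $\sum_ia_{li}(w)\xi_i$ almost everywhere, with $|a_{li}(w)|\le B_0$. Hence
$$
\Big|\int fF_l\,d\mu\Big|=\frac1{\nu(W')}\Big|\sum_i\langle\mathbf 1_{W'}a_{li},\mathcal T\xi_i\rangle\Big|\le8NB_0\,2^{-d/2}.
$$
Taking the supremum over $f$ gives
$$
\|F-P\|_{L^2(\mu)}\le Cd\,N^5\varepsilon^{-4}\,2^{-d/2}.
$$
Since $N^5\le2^{5d/11}$, this is at most $\varepsilon$ for large $d$. ∎

The last lemma is where the number of outputs enters. For $0\le j\le h$, let $S_j$ be the face of $[0,1]^h$ on which all coordinates after the $j$-th vanish. In particular $S_0=\{0\}$.

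**Lemma 8.** *For every integer $h\ge1$ and real $a\ge1$, there is $C_1=C_1(h,a)>0$ with the following property. Let $G:[0,1]^h\to\mathbb R^m$ be a $C^2$ map whose first and second derivatives have operator norm at most $\Lambda$, where $\Lambda\ge2$. Suppose that*
$$
|G(u')-G(u)|\ge(u_j'/\Lambda)^a-\Lambda^{-C_1}\qquad\text{for all }1\le j\le h,\ u\in S_{j-1},\ u'\in S_j.\tag{6}
$$
*Then $m\ge h$.*

**Proof.** Let $J_j(u)$ be the matrix with columns $\partial_1G(u),\dots,\partial_jG(u)$. Put $\sigma_j(u)=\min_{|v|=1}|J_j(u)v|$, with the convention $\sigma_0=1$. We show by induction that some point of $S_j$ has $\sigma_j\ge\Lambda^{-\beta_j}$, where $\beta_j\ge0$ depends only on $j$, $h$ and $a$. The case $j=h$ gives the lemma, and the case $j=0$ holds with $\beta_0=0$.

Suppose that $u^*\in S_{j-1}$ has $\sigma_{j-1}(u^*)\ge s:=\Lambda^{-\beta_{j-1}}$. Let $\delta=s/(4h\Lambda)$. Move each of the first $j-1$ coordinates of $u^*$ by at most $\delta$ to obtain $v^0\in[\delta,1-\delta]^{j-1}$. The box
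$$
\{(v,\tau,0,\dots,0):\ \|v-v^0\|_\infty\le\delta,\ 0\le\tau\le\delta\}
$$
lies in $S_j$, within distance $2h\delta$ of $u^*$. The bound on second derivatives gives $\sigma_{j-1}\ge s/2$ on this box.

Consider the curve $u(\tau)=(v(\tau),\tau,0,\dots,0)$ defined by
$$
v(0)=v^0,\qquad v'(\tau)=-J_{j-1}(u(\tau))^+\,\partial_jG(u(\tau)),
$$
where $^+$ denotes the pseudo-inverse. For $j=1$ this is just $u(\tau)=\tau e_1$. In the box, the vector field is Lipschitz and has norm at most $2\Lambda/s$. The curve therefore exists and stays in the box up to time $\tau_0=\delta s/(2\Lambda)$. Along it,
$$
\frac{d}{d\tau}G(u(\tau))=(I-J_{j-1}J_{j-1}^+)\,\partial_jG.
$$
This is the component of $\partial_jG$ orthogonal to the preceding columns.

Put $\omega=\frac12(\tau_0/\Lambda)^a$, and take $C_1$ large enough that $\Lambda^{-C_1}\le\omega$. Since $u(0)\in S_{j-1}$, condition (6) gives $|G(u(\tau_0))-G(u(0))|\ge\omega$. As $\tau_0\le1$, the orthogonal component has norm at least $\omega$ at some point of the curve. At that point,
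$$
\det(J_j^\top J_j)^{1/2}\ge(s/2)^{j-1}\omega,\qquad\text{and so}\qquad\sigma_j\ge\Big(\frac{s}{2\Lambda}\Big)^{j-1}\omega.
$$

Since $\Lambda\ge2$, both $\omega$ and the last expression are bounded below by powers of $\Lambda$ whose exponents depend only on $j$, $h$ and $a$. This defines $\beta_j$. The induction imposes $h$ lower bounds on $C_1$, each depending only on $h$ and $a$. ∎

**Proof of Theorem 5.** By Lemma 6 we may assume (3). Suppose that $\nu(W)\ge1/2$, and take $F$ and $P$ from Lemma 7, with $\varepsilon=d^{-C_0}$. We take $C_0>20b$, and enlarge it in Step 3. Throughout, $d$ is sufficiently large.

For $u\in[0,1]^b$, set
$$
G(u)=P(u/\sqrt d),\qquad\bar F(u)=F(u/\sqrt d),\qquad p(u)=\eta(u/\sqrt d).
$$
Call $u$ *good* if
$$
\Delta A(\bar F(u),p(u))\le\sqrt\varepsilon\qquad\text{and}\qquad|\bar F(u)-G(u)|\le\sqrt\varepsilon.
$$
By Lemma 7 and (4), the points of the cube that are not good have volume at most $C\sqrt\varepsilon$. At a good point, $A(\bar F(u),p(u))\le C$.

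*Step 1: $G$ has polynomially bounded derivatives.* Let $M_G$ be the maximum of $|G|$ on the cube. We use Markov's polynomial inequality: a polynomial $f$ of degree at most $d$ satisfies $\max_{[0,1]}|f'|\le2d^2\max_{[0,1]}|f|$. Applied to the inner product of $G$ with each unit vector, it gives $|\partial_iG|\le2d^2M_G$.

Hence $|G|\ge M_G/2$ on a subcube of side $1/(4bd^2)$. At least half of this subcube has $u_b\ge1/(8bd^2)$. That part has volume at least $cd^{-2b}$, so it contains a good point. At this point (3) gives $|\bar F|\le Cd^5$. It follows that $M_G\le Cd^5$.

Two applications of Markov's inequality now bound the first and second derivatives of $G$ by $Cd^9$. In particular they are at most $\Lambda:=d^{10}$.

*Step 2: every vector near $G(u)$ predicts well at $p(u)$.* Put $\rho=\Lambda\varepsilon^{1/(2b)}$, which tends to zero as $d\to\infty$. We claim that
$$
\Delta L(\mathrm{pred}(z),p(u))^\kappa\le C\big(|z-G(u)|+\rho\big)\qquad\text{for all }z\in\mathbb R^m,\ u\in[0,1]^b.\tag{7}
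$$
Since $\Delta L$ is bounded, we may assume $|z-G(u)|\le1/2$. By the volume bound, there is a good point $u^\circ$ within distance $C\varepsilon^{1/(2b)}$ of $u$. Then
$$
|z-\bar F(u^\circ)|\le|z-G(u)|+C\rho\le1.
$$

Convexity and (R2) imply that, whenever $|z-z^\circ|\le1$,
$$
\psi(y,z)\le\psi(y,z^\circ)+C_\psi|z-z^\circ|\,(1+\psi(y,z^\circ)).
$$
Take $z^\circ=\bar F(u^\circ)$ and average over $y$ with weights $p(u^\circ)$. This gives
$$
\Delta A(z,p(u^\circ))\le C(|z-G(u)|+\rho).
$$
Condition (R3) turns this into the bound (7) with $p(u^\circ)$ in place of $p(u)$. Finally, $\Delta L(r,p(\cdot))$ is $C$-Lipschitz for every $r$, and $\kappa\ge1$. This proves (7).

*Step 3: $G$ separates consecutive faces.* Identify $[0,1]^h$ with the face of $[0,1]^b$ on which the last $h$ coordinates vanish. Let $s=\Lambda\rho^{1/(2\kappa)}$. Recall that $\rho=d^{10-C_0/(2b)}$. We can therefore choose $C_0$, in terms of $h$ and $\kappa$ only, so that
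$$
\Lambda s+\rho\le\Lambda^{-C_1},\qquad C_1=C_1(h,2\kappa).
$$
In particular $s\le1$. Fix $1\le j\le h$, $u\in S_{j-1}$ and $u'\in S_j$, and put
$$
z=G(u+se_{h+j}).
$$

The vector $p(u+se_{h+j})$ is a mixture of $p_0,\dots,p_{j-1}$ and $p_{h+j}$. The prediction $r_j$ is optimal for all these components. It is the only optimum for the last one, which has weight $s^2/(bd)$. Every other prediction thus has excess conditional risk at least $cs^2/d$. Now
$$
(cs^2/d)^\kappa=(c\Lambda^2/d)^\kappa\rho>C\rho,
$$
so (7), applied at $u+se_{h+j}$, forces $\mathrm{pred}(z)=r_j$.

The vector $p(u')$ is a mixture of $p_0,\dots,p_j$. Any element of $\mathrm{Opt}(p_j)$ is optimal for all these components, whereas $r_j$ is not optimal for $p_j$. Hence $\Delta L(r_j,p(u'))\ge c(u_j')^2/d$.

We apply (7) at $u'$ with the same $z$, and use $|z-G(u)|\le\Lambda s$. This gives
$$
\big(c(u_j')^2/d\big)^\kappa\le C\big(|G(u)-G(u')|+\Lambda s+\rho\big).
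$$
For large $d$ this implies (6) with $a=2\kappa$. Lemma 8 then gives $m\ge h$, contrary to the assumption. ∎

**Examples.** Corollary 4 extends, with the same proof, to any loss and any $m<h$. For a matching upper bound, suppose that
$$
\ell(y,r)=a(y)+a'(r)+\langle\chi(y),\chi'(r)\rangle,\qquad\chi(y),\chi'(r)\in\mathbb R^m.
$$
Consider the least squares surrogate $|z-\chi(y)|^2$ with a prediction that minimizes $a'(r)+\langle z,\chi'(r)\rangle$, as in Ciliberto et al. (2016). It is regular with $\kappa=2$, and its conditional minimizer is linear in $p$. The proof of Theorem 3(a) therefore applies to it.

So Theorem 5 gives the exact number of outputs whenever such a representation exists with $m=h$. Two further cases are the following.

- *Quantile losses.* For $0<\tau<1$, let $\ell(y,r)=\tau(y-r)_++(1-\tau)(r-y)_+$. The vectors $p_j=\tau\delta_{j+1}+(1-\tau)\delta_k$ form a chain of length $k-1$. Exactly $k-1$ outputs are needed.
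- *Several ordinal responses.* For the sum of the absolute errors of $J$ responses with $k$ levels each, the ties can be broken one response at a time. Exactly $J(k-1)$ outputs are needed, although $J$ suffice for consistency.

By contrast, the squared error has such a representation with $m=1$. The absolute and squared errors have the same convex calibration dimension, but lie at opposite extremes under the present criterion.

## 4. Threshold-based decision functions and separable data

Section 3 concerns a fixed consistent surrogate and noisy labels. Threshold models also learn how to cut their scores, and they need not be consistent. We now remove the surrogate from the question and ask how many scores are needed to fit noiseless data with a margin.

Let $q=k-1$, and let $\mathcal X$ be the unit ball of $\ell^2$. A finite set of labelled points is *$\gamma$-separable* if there are $w_1,\dots,w_q$ of norm at most one such that
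$$
s_i(y)\langle w_i,x\rangle\ge\gamma\qquad\text{for every point }(x,y)\text{ and every }i.
$$
In other words, each question "is the label at most $i$?" is answered by a hyperplane with margin $\gamma$. The values $\langle w_i,x\rangle$ need not be monotone in $i$.

A *feature map* $\Phi$ sends $\mathcal X$ into the unit ball of a Hilbert space. A *score of norm at most $B$* is a function $\langle v,\Phi(\cdot)\rangle$ with $\|v\|\le B$. A *cut* is an affine function $z\mapsto\theta-\langle\lambda,z\rangle$ on $\mathbb R^m$ with $\|\lambda\|_1\le1$.

A vector $g$ of $m$ scores *separates* two sets of labels if some cut, evaluated at $g(x)$, is at least $1$ on the points with labels in the first set and at most $-1$ on those with labels in the second.

**Definition 9.** The scores give *cumulative separation* if they separate $\{1,\dots,i\}$ from $\{i+1,\dots,k\}$ for each $i<k$. They give *pairwise separation* if they separate every two distinct labels. For either notion, $B_m(\gamma)$ is the infimum of the numbers $B$ for which a single feature map allows every $\gamma$-separable set to be separated by $m$ scores of norm at most $B$. The scores and the cuts may depend on the set.

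Thus $1/B_m(\gamma)$ is the best margin that any kernel can guarantee.

Cumulative separation means that the $k-1$ cuts form a decision function with zero hinge AT loss. It covers threshold-based decision functions $\theta_i-g(x)$ and their extensions with $m$ scores and learned loadings. Pairwise separation only asks that the classes be mapped into convex sets at mutual $\ell_\infty$ distance at least two.

**Theorem 10.** *Let $m^*=k-1$ for cumulative separation, and $m^*=\lceil\log_2k\rceil$ for pairwise separation. There are $c,C>0$, depending only on $k$, such that for all sufficiently small $\gamma$:*

*(a) if $m\ge m^*$, then $B_m(\gamma)\le\gamma^{-C}$;*

*(b) if $m\ge2$, then $B_m(\gamma)\le\exp(C\log^2(1/\gamma))$;*

*(c) if $m<m^*$, then $B_m(\gamma)\ge\exp(c\log^2(1/\gamma))$.*

The lower bound rests on the following lemma. Domination of a single polynomial by one of its monomials is known as lopsidedness (Purbhoo, 2008). The lemma shows that $M$ monomials suffice for all the polynomials in a space of dimension $M$.

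**Lemma 11.** *For all $q,M\ge1$ there is $C_2$ with the following property. Let $U$ be an $M$-dimensional space of real polynomials in $q$ variables, of degree at most $D$. Let $I$ be a bounded interval of length at least $C_2(D+1)$. Then there are exponents $\alpha_1,\dots,\alpha_M\in\mathbb N^q$ such that, for each nonzero $P\in U$, there are an index $j$ and a point $u\in I^q$ for which $P(t)\,t^{\alpha_j}$ has the same nonzero sign at all $2^q$ points $t=(\pm e^{u_1},\dots,\pm e^{u_q})$.*

**Proof.** Choose $R\ge qM^2\log(4M)$ large enough that
$$
\sum_{\beta\in\mathbb Z^q\setminus\{0\}}e^{-R\|\beta\|_\infty/2}\le\frac12,
$$
and let $C_2=5qRM$.

Fix a basis of $U$, and let $v_\beta\in\mathbb R^M$ list the coefficients of $t^\beta$ in its elements. For each tuple $\boldsymbol\beta=(\beta_1,\dots,\beta_M)$ for which the determinant below is nonzero, define
$$
a_{\boldsymbol\beta}(u)=\log|\det(v_{\beta_1},\dots,v_{\beta_M})|+\langle\beta_1+\dots+\beta_M,u\rangle.
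$$
Let $H$ be the maximum of these affine functions. On any line parallel to an axis, $H$ is convex and piecewise affine, with integer slopes between $0$ and $MD$. It therefore has at most $MD$ kinks on the line.

Draw a point uniformly from the cube concentric with $I^q$ that has half its side. The probability that there is a kink within distance $R$ along one of the $q$ axis directions is at most $4qRMD/|I|<1$. So there is a point $u^\circ$ of this cube such that $H$ is affine on each segment $u^\circ+[-R,R]e_i$.

Let $\boldsymbol\alpha$ attain the maximum at $u^\circ$. The function $a_{\boldsymbol\alpha}$ is at most $H$ and equals $H$ at the midpoint of each segment. The two thus coincide on these segments. Comparing with $a_{\boldsymbol\beta}$ at the endpoints gives
$$
a_{\boldsymbol\beta}(u^\circ)\le a_{\boldsymbol\alpha}(u^\circ)-R\,\Big\|\sum_j\beta_j-\sum_j\alpha_j\Big\|_\infty.\tag{8}
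$$

Let $P_j\in U$ have coefficient one at $t^{\alpha_j}$ and zero at $t^{\alpha_i}$ for $i\ne j$. These polynomials form a basis of $U$. By Cramer's rule, the coefficient $c_{j\beta}$ of $t^\beta$ in $P_j$ is the determinant with $\alpha_j$ replaced by $\beta$, divided by the determinant of $\boldsymbol\alpha$. So (8) yields
$$
|c_{j\beta}|\,e^{\langle\beta-\alpha_j,u^\circ\rangle}\le e^{-R\|\beta-\alpha_j\|_\infty}.
$$
Let $Q\subset I^q$ be the cube of side $R/q$ centered at $u^\circ$. At every point of $Q$, the same inequality holds with $R/2$ in place of $R$. By the choice of $R$,
$$
\tfrac12\le P_j(t)/t^{\alpha_j}\le\tfrac32\qquad\text{whenever }(\log|t_i|)_i\in Q.\tag{9}
$$

Now let $P=\sum_j\lambda_jP_j\ne0$, and consider the numbers $|\lambda_j|e^{\langle\alpha_j,u\rangle}$ with $\lambda_j\ne0$. The $\alpha_j$ are distinct integer vectors. Hence two of these numbers are within a factor $4M$ of each other on at most a fraction $2q\log(4M)/R$ of $Q$.

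There are fewer than $M^2/2$ pairs. So at some $u\in Q$, the largest of these numbers, with index $j$ say, exceeds each of the others by a factor $4M$. By (9), $P(t)$ has the sign of $\lambda_jt^{\alpha_j}$ at every $t$ with $|t_i|=e^{u_i}$ for all $i$. ∎

**Proof of Theorem 10.** In this proof, constants depend only on $k$. Write $\|P\|_1$ for the sum of the absolute values of the coefficients of a polynomial $P$.

For the upper bounds, put $t_i=\langle w_i,x\rangle$ and use the feature map
$$
\Phi(x)=(D+1)^{-1/2}(1,x,x^{\otimes2},\dots,x^{\otimes D}).
$$
If $P$ has degree at most $D$, then $P(t)$ is a score of norm at most $\sqrt{D+1}\,\|P\|_1$. At a point with label $y$, all $|t_i|$ lie in $[\gamma,1]$, and $t_i<0$ exactly when $i<y$.

*(a)* For cumulative separation, take the $q$ scores $t_i/\gamma$.

For pairwise separation, give the labels distinct code words $\zeta(y)\in\{-1,1\}^{m^*}$ with $\zeta(1)=(1,\dots,1)$, as in output coding (Dietterich and Bakiri, 1995). Take
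$$
g_j=\prod_{i:\ \zeta_j(i)\ne\zeta_j(i+1)}\frac{t_i}{\gamma}.
$$
At a point with label $y$, this score has sign $\zeta_j(y)$ and absolute value at least one. Its norm is at most $\sqrt k\,\gamma^{-q}$.

*(b)* Let $J=\lceil\log_2(1/\gamma)\rceil$, and let $a$ be the least integer with $9^a\ge4q$. Put
$$
f(\tau)=\prod_{j=0}^J(\tau+2^{-j})^{2a}.
$$
For $\tau\in[\gamma,1]$, one of the numbers $2^{-j}$ lies in $[\tau/2,\tau]$. Hence $0\le f(-\tau)\le9^{-a}f(\tau)$. Define the polynomials
$$
P_2(t)=\prod_{i=1}^q\big(f(t_i)+f(-t_i)\big),\qquad
P_1(t)=P_2(t)\sum_{i=1}^q\frac{f(-t_i)}{f(t_i)+f(-t_i)}.
$$
At a point with label $y$,
$$
|P_1/P_2-(y-1)|\le1/4,\qquad P_2\ge\gamma^{2aq(J+1)}.
$$

Take the two scores $g_j=4k\,\gamma^{-2aq(J+1)}P_j$. The cuts $((i-\frac12)z_2-z_1)/k$ give cumulative separation, and hence pairwise separation. The degrees of the $P_j$ and the numbers $\log\|P_j\|_1$ are $O(J)$, which proves the bound.

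*(c)* Suppose that a feature map $\Phi$ and a bound $B$ satisfy Definition 9. Let $\sigma=2\sqrt q\,\gamma$ and $\Omega=\{-1,1\}^{q\times d}$, where $d$ will be large. We place $\Omega$ in $\mathcal X$ by dividing by $\sqrt{qd}$. For $w\in\Omega$, the set
$$
E_w=\Big\{(x,y)\in\Omega\times\mathcal Y:\ \frac{s_i(y)}d\sum_{l=1}^dw_{il}x_{il}\ge\frac\sigma2\ \text{ for all }i\Big\}
$$
is $\gamma$-separable and contains every label.

Choose scores $g_{w,j}=\langle v_j(w),\Phi(\cdot)\rangle$ and cuts that separate $E_w$. Each cut takes a value at least $1$ and a value at most $-1$. So $B\ge1$, and all offsets satisfy $|\theta|\le B$.

*Step 1: fixing the cuts.* Round each offset to a multiple of $1/8$, and each entry of each $\lambda$ toward zero to a multiple of $1/(8mB)$. This changes the value of a cut at $g_w(x)$ by at most $1/4$. There are at most $(2B)^C$ possible lists of rounded cuts. One list is therefore shared by a set $W\subset\Omega$ of density $\vartheta\ge(2B)^{-C}$. We use this list from now on.

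*Step 2: averaging.* Given $t\in[-1,1]^q$, draw $w$ uniformly from $W$. Then draw independent signs $x_{il}$ with means $t_iw_{il}$, and put $G(t)=\mathbb E\,g_w(x)$.

Let $\bar v_j=\mathbf 1_Wv_j/\vartheta$. Expanding $\bar v_j$ and $\Phi$ in the Walsh basis of $\Omega$ gives
$$
G_j(t)=\sum_{S\subset\{1,\dots,q\}\times\{1,\dots,d\}}\big\langle\widehat{\bar v_j}(S),\widehat\Phi(S)\big\rangle\prod_{i=1}^qt_i^{|S_i|},
$$
where $S_i$ is the part of $S$ in row $i$. By the Cauchy–Schwarz inequality and Parseval's identity,
$$
\|G_j\|_1\le B/\vartheta\le(2B)^C.
$$

Let $T_y=\{t:\sigma\le s_i(y)t_i\le\sqrt\sigma\text{ for all }i\}$. For $t\in T_y$, Hoeffding's inequality shows that $(x,y)\in E_w$ except with probability at most $qe^{-d\sigma^2/8}$. The value of each cut at $g_w(x)$ is at most $2B+1$ in absolute value. So for large $d$, every cut that involves the label $y$ has the required sign at $G(t)$, with margin at least $1/2$.

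Deleting the terms of degree above $D$ changes $G_j$ on $T_y$ by at most $(2B)^C\sigma^{(D+1)/2}$. This is at most $1/4$ for some integer
$$
0\le D\le C\log(2B)/\log(1/\sigma).\tag{10}
$$
Call the truncated map $\tilde G$. Each cut, composed with $\tilde G$, still has the required strict signs on the sets $T_y$.

*Step 3: counting parities.* Let
$$
U=\mathrm{span}\{1,\tilde G_1,\dots,\tilde G_m\},\qquad I=[\log\sigma,\tfrac12\log\sigma].
$$
Suppose that $|I|\ge C_2(D+1)$, where $C_2$ is the largest constant of Lemma 11 over dimensions $M\le m+1$. The lemma supplies at most $m+1$ exponents. Applied to the polynomial $1$, it shows that one of them has only even entries. So at most $m$ of them have an odd entry.

For each $u\in I^q$ and each $y$, the point $(s_i(y)e^{u_i})_i$ lies in $T_y$. At this point, $t^\alpha$ has the sign
$$
\chi_\alpha(y)=(-1)^{\sum_{i<y}\alpha(i)},
$$
where $\alpha(i)$ is the $i$-th entry of $\alpha$. We now apply the lemma to each cut composed with $\tilde G$.

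- In the cumulative case, the $i$-th cut changes sign between labels $i$ and $i+1$, and nowhere else. One of the exponents is therefore congruent to $e_i$ modulo two. This holds for every $i\le q$, so $m\ge k-1$.
- In the pairwise case, any two labels are distinguished by $\chi_\alpha$ for one of the exponents with an odd entry. At most $m$ signs thus determine the label, so $2^m\ge k$.

Both conclusions contradict $m<m^*$. Hence $C_2(D+1)>\frac12\log(1/\sigma)$. Together with (10), this gives $\log B\ge c\log^2(1/\gamma)$ for small $\gamma$. ∎

## 5. Conclusions

One output makes a convex surrogate of the absolute error Fisher consistent, but $k-1$ outputs are needed for a polynomial excess risk bound to come with a polynomial sample size for kernel methods. The all threshold surrogate, in the unconstrained form analyzed by Pedregosa et al. (2017), thus has the optimal number of outputs. The obstruction is the chain of ties between medians, and it applies to any finite loss through its tie depth. On separable data, polynomial margins require exactly $k-1$ scores for threshold rules and $\lceil\log_2k\rceil$ for arbitrary convex regions.

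The lower bounds concern the excess surrogate risk and the margin. They do not exclude that a decision function far from the surrogate optimum happens to predict well. The exponent $C_0$ that our proof yields grows quickly with $k$, and we do not know its best value. Features learned from the labels, as in neural networks, are outside our setting. Finally, the exact number of outputs remains open for losses whose tie depth is smaller than the dimension of their least squares surrogate.

## References

K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer, 2012.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

R. Beigel, N. Reingold and D. Spielman. PP is closed under intersection. *Journal of Computer and System Sciences*, 1995.

M. Bun, N. S. Mande and J. Thaler. Sign-rank can increase under intersection. *ICALP*, 2019.

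W. Chu and S. S. Keerthi. New approaches to support vector ordinal regression. *ICML*, 2005.

C. Ciliberto, L. Rosasco and A. Rudi. A consistent regularization approach for structured prediction. *NIPS*, 2016.

A. Daniely, N. Linial and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. *COLT*, 2014. arXiv:1211.0616.

T. G. Dietterich and G. Bakiri. Solving multiclass learning problems via error-correcting output codes. *Journal of Artificial Intelligence Research*, 1995.

J. Finocchiaro, R. Frongillo and B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.

R. Frongillo and B. Waggoner. Surrogate regret bounds for polyhedral losses. *NeurIPS*, 2021. arXiv:2110.14031.

D. Hsu. Dimension lower bounds for linear approaches to function approximation. Manuscript, 2021.

P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.

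D. Khurana, A. Thilagar, D. Kimpara and R. Frongillo. Consistency conditions for differentiable surrogate losses. arXiv:2505.13760, 2025.

A. R. Klivans and R. A. Servedio. Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences*, 2008.

P. McCullagh. Regression models for ordinal data. *Journal of the Royal Statistical Society, Series B*, 1980.

D. J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 1964.

A. Nowak-Vila, F. Bach and A. Rudi. A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958, 2019.

A. Osokin, F. Bach and S. Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. *NIPS*, 2017.

F. Pedregosa, F. Bach and A. Gramfort. On the consistency of ordinal regression methods. *Journal of Machine Learning Research*, 18, 2017. arXiv:1408.2327.

K. Purbhoo. A Nullstellensatz for amoebas. *Duke Mathematical Journal*, 2008.

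H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *Journal of Machine Learning Research*, 17, 2016.

J. D. M. Rennie and N. Srebro. Loss functions for preference levels: regression with discrete ordered labels. *IJCAI Workshop on Advances in Preference Handling*, 2005.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

A. A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM Journal on Computing*, 2013.

R. Yamasaki and T. Tanaka. Remarks on loss function of threshold method for ordinal regression problem. arXiv:2405.13288, 2024.
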